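# On the efficiency of social learning under arbitrary feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian agents guess a binary state in turn. Each uses a private signal and some feedback on earlier guesses. Learning is efficient if the expected number of mistakes is finite. Under regularity conditions on the distribution $F$ of private beliefs, Rosenberg and Vieille showed that the criterion for efficiency is $\int_0^1 dp/F(p)<\infty$, both when all guesses are public and when only the previous one is observed. We remove these conditions, and determine the expected number of mistakes in both setups, at every horizon, up to constant factors. We then allow for any feedback. Some feedback makes learning efficient if and only if the *concave envelopes* of the two tails of $F$ pass the integral test. This condition is strictly weaker, so the known impossibility of restoring efficiency by disclosure does not extend beyond regular tails. Learning can even be inefficient in both classical setups, yet efficient in a network that lies between them.

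---

An agent who is told much about the past is seldom wrong, but his choice then says little about his own signal. The speed of social learning depends on how this tension is resolved, and therefore on who observes what.

We study this question in the model of Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992). Following Rosenberg and Vieille (2017, 2019), henceforth RV, we call learning *efficient* if the expected number of wrong guesses is finite. Let $F$ be the cdf of the belief induced by one signal. RV consider two polar setups, in which an agent observes either all earlier guesses or only the last one. In both, efficiency is governed by the convergence of $\int_0^1 dp/F(p)$. Their theorems assume a continuous density and a polynomial bound on the tails. They also use a power law for the density in the first setup, and symmetry in the second. (Statements and numbering refer to the 2017 version.)

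RV ask whether another feedback can do better. Brandl, Huang and Jain (2026) give a negative answer for continuous, symmetric distributions that are *tail-regular*, meaning that $F(p)$ is of exact order $p^\alpha$ near zero. If learning is inefficient with public guesses, it then remains so under every disclosure policy.

We answer the question for all informative signals that never reveal the state. In this generality the answer is different. Let $\operatorname{cav}F$ be the smallest concave function above $F$. For symmetric signals, our results read as follows.

- Learning is efficient under **every** feedback that reveals the previous guess if and only if $\int_0^1 dp/F(p)<\infty$.
- Learning is efficient under **some** feedback if and only if $\int_0^1 dp/\operatorname{cav}F(p)<\infty$.

Without symmetry, each condition must hold for both tails. Both results come with finite-horizon estimates. In the polar setups, the expected number of mistakes among the first $n$ agents is of the order of $\int_0^1\min(n,1/F)$. Under the best feedback, and provided the log-likelihood ratio of a signal is integrable, it is of the order of $\int_0^1\min(n,1/\operatorname{cav}F)$.

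The two criteria agree when $F(p)/p$ is roughly monotone near zero. This extends the irrelevance result of RV to all intermediate setups. In general they differ. We construct a distribution with a continuous density, within a squared logarithm of the uniform one, for which both polar setups are inefficient. Learning becomes efficient if everyone observes the previous guess and a few agents observe two more.

Several earlier papers estimate the speed of learning. Lobel, Acemoglu, Dahleh and Ozdaglar (2009) give rates for specific tails. With public guesses, Hann-Caruthers, Martynov and Tamuz (2018) describe the asymptotics of the public belief, and Kavaler (2019) bounds the expected number of mistakes uniformly over classes of thick-tailed signals, under a condition on the density. Arieli, Babichenko, Müller, Pourbabaee and Tamuz (2025) restore efficiency through misspecification, whereas our agents are correctly specified.

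We borrow several ideas. The overturning principle is in Smith and Sørensen (2000), and the improvement principle is in Banerjee and Fudenberg (2004) and Acemoglu, Dahleh, Lobel and Ozdaglar (2011). The trade-off between the accuracy of a guess and its informativeness underlies the theorem of Brandl, Huang and Jain. Poorly informed agents are used for the benefit of later ones by Sgroi (2002), Acemoglu et al. (2011), and Peres, Rácz, Sly and Stuhl (2020). Kremer, Mansour and Perry (2014) induce exploration through recommendations. Concave envelopes are familiar from Aumann and Maschler (1995) and Kamenica and Gentzkow (2011).

Section 1 sets up the model. Section 2 states the main results and discusses their proofs and consequences. Section 3 deals with intermediate networks, asymmetric signals and transfers. The longer proofs are in the appendices.

## 1 The Model

### 1.1 Framework and first definitions

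The state $\theta\in\{L,H\}$ is drawn uniformly. Agent $n=1,2,\dots$ makes a guess $a_n\in\{l,h\}$ and wishes to match the state. His signal induces a *private belief* $q_n$ that the state is $H$. Private beliefs are i.i.d. given $\theta$, and $q$ denotes a generic one. Our only standing assumption is
$$\mathbf P(0<q<1)=1\quad\text{and}\quad \mathbf P(q=\tfrac12)<1 .$$
Atoms, asymmetry and bounded beliefs are all allowed.

Let $F$ be the cdf of $q$, and $\tilde F$ that of $1-q$. Signals are *symmetric* if $F=\tilde F$. By Bayes' rule, the conditional distributions of $q$ are
$$dF_H(p)=2p\,dF(p),\qquad dF_L(p)=2(1-p)\,dF(p).\tag{1}$$
Conversely, (1) defines a signal structure for each distribution on $(0,1)$ with mean $\frac12$. We set $G(p):=\int_0^pF$, and
$$\kappa:=2\mathbf E[\min(q,1-q)],\quad \delta:=1-\kappa,\quad \eta:=\mathbf P_L(q>\tfrac12),\quad \tilde\eta:=\mathbf P_H(q<\tfrac12).$$
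These four constants lie in $(0,1)$.

Agent $n$ also receives a message $m_n$. The *record* in round $n$ is $\mathcal H_n=(m_1,a_1,\dots,m_{n-1},a_{n-1})$. A *feedback* is a commonly known rule that draws each $m_n$, possibly at random, as a function of $\mathcal H_n$. It is a *network* if $m_n$ lists the guesses of a fixed set of earlier agents. It *reveals the previous guess* if $a_{n-1}$ is a function of $m_n$ for all $n\ge2$.

Let $z_n:=\mathbf P(\theta=L\mid m_n)$ be the *interim belief* in state $L$. In equilibrium, agent $n$ guesses $l$ if $q_n<z_n$ and $h$ if $q_n>z_n$. Ties may be broken in any way, including by private randomization. All results hold in every equilibrium.

We will use two elementary facts. For an observation $Y$, let $\operatorname{err}(Y)$ be the smallest probability of a mistake for a guess based on $Y$. Suppose that $Y$ is independent of $q$ given $\theta$, and let $z=\mathbf P(\theta=L\mid Y)$. Given $Y$, the best guess based on $(Y,q)$ is wrong with probability
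$$2\int\min\{z(1-p),(1-z)p\}\,dF(p)=z-2G(z).\tag{2}$$
The integrand is at least $\min(z,1-z)\min(p,1-p)$. Hence
$$\operatorname{err}(Y,q)\ge\kappa\operatorname{err}(Y).\tag{3}$$

Next, write $\lambda_\theta:=\mathbf P_\theta(a_n=l\mid m_n)$. If $z_n\le\frac12$, then (1) gives, for every $t<z_n$,
$$F(t)\le\lambda_L\le\min\{2F(z_n),\,1-\eta\},\qquad \lambda_H\le\frac{z_n}{1-z_n}\lambda_L.\tag{4}$$

### 1.2 Efficiency notions

Let $e_n$ be the probability that agent $n$ is wrong. Since he may ignore his message, $e_n\le e_1=\kappa/2$. Let $N_n$ be the number of wrong guesses among the first $n$, let $N=N_\infty$, and let $\tau$ be the rank of the first correct guess. Learning is *efficient in state $\theta$* if $\mathbf E_\theta[N]<\infty$. It is *efficient* if $\mathbf E[N]=\sum_ne_n<\infty$.

For a nondecreasing $\Phi:[0,1]\to[0,1]$ and $n\in\mathbf N\cup\{\infty\}$, define
$$I_n(\Phi):=\int_0^1\min\Big(n,\frac1{\Phi(p)}\Big)\,dp .$$
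The criterion of RV is $I_\infty(F)<\infty$. Bounds involving $I_n$ need only be proved for finite $n$, by monotone convergence. We write $f\asymp g$ when $f$ lies between two positive constant multiples of $g$.

## 2 Main results

### 2.1 Observational learning

We start with public guesses, $m_n=(a_1,\dots,a_{n-1})$.

**Theorem 1** *Assume that all guesses are public. For every $n\le\infty$,*
$$\frac{\delta\eta}{3}\,I_n(F)\le\mathbf E_L[\min(\tau-1,n)]\le\mathbf E_L[N_n]\le32\,I_n(F).$$

A dual statement holds in state $H$, with $\tilde F$ and $\tilde\eta$. The case $n=\infty$ gives Theorems 3 and 4 of RV without their regularity assumptions. In particular, their power-law condition (A1) is not needed, as they conjectured.

### 2.2 Social learning

**Theorem 2** *Let $n\le\infty$.*

*(i) Under every feedback that reveals the previous guess, $\mathbf E[N_n]\le10\,\big(I_n(F)+I_n(\tilde F)\big)$.*

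*(ii) If only the previous guess is observed, then $\mathbf E_L[N_n]\ge\frac{\delta\eta}3I_n(F)$ and $\mathbf E_H[N_n]\ge\frac{\delta\tilde\eta}3I_n(\tilde F)$.*

In both polar setups, and at every horizon, we therefore have
$$\frac{\delta\min(\eta,\tilde\eta)}6\le\frac{\mathbf E[N_n]}{I_n(F)+I_n(\tilde F)}\le10 .$$
So the two setups are efficient for the same signals, symmetric or not. When they are inefficient, mistakes accumulate at the same rate up to a constant factor. RV compare these rates for uniform beliefs only.

### 2.3 Arbitrary feedback

We come to the main result. Let $\operatorname{cav}F$ be the least concave majorant of $F$ on $[0,1]$, and set
$$J_n:=I_n(\operatorname{cav}F)+I_n(\operatorname{cav}\tilde F).$$

**Theorem 3** *There is a feedback under which learning is efficient if and only if*
$$\int_0^1\frac{dp}{\operatorname{cav}F(p)}<\infty\quad\text{and}\quad\int_0^1\frac{dp}{\operatorname{cav}\tilde F(p)}<\infty .$$
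*More precisely:*

*(i) There is a feedback such that $\mathbf E[N_n]\le CJ_n$ for all $n\le\infty$, where $C$ depends only on $\kappa$. If $F$ is continuous and symmetric, this feedback can be taken to be a network.*

*(ii) If $J_\infty=\infty$, learning is inefficient under every feedback.*

*(iii) If $\mathbf E\big|\ln\frac q{1-q}\big|<\infty$, there is $c>0$, depending only on $F$, such that $\mathbf E[N_n]\ge cJ_n$ for every feedback and all $n\le\infty$.*

The moment condition in (iii) follows from the polynomial tail bound maintained by RV. Under it, a single feedback is optimal up to a constant factor at all horizons.

The envelope enters the construction through the next lemma.

**Lemma 1** *For each $p\in(0,1]$ there is $t\in[p,1]$ such that*
$$\frac t{F(t)}\le\frac{3p}{\operatorname{cav}F(p)}.$$

**Proof.** Let $\gamma:=\inf_{t\in[p,1]}t/F(t)$, which lies in $[p,1]$. For all $s\in[0,1]$ we have $F(s)\le\max(p,s)/\gamma\le(p+s)/\gamma$. The last function is affine in $s$, so $\operatorname{cav}F(p)\le2p/\gamma$. Choose $t$ with $t/F(t)\le\frac32\gamma$. ■

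The criterion of Theorem 3 is strictly weaker than that of RV. Let $s_k=2^{-2^k}$, and take a symmetric $F$ equal to $\sqrt{s_k}$ on $[s_k,s_{k-1})$ for all large $k$. Each of these intervals contributes $1-\sqrt{s_k}$ to $\int1/F$, which therefore diverges. But $\operatorname{cav}F(p)\ge p/\sqrt{s_k}$ for $p\le s_k$. Hence $[s_{k+1},s_k]$ contributes at most $\sqrt{s_k}\ln(1/s_k)$ to $\int1/\operatorname{cav}F$, which converges.

### 2.4 Heuristics

The following informal accounting explains the two integrals. Consider an agent who assigns a small probability $t$ to state $L$. He is wrong with probability of order $t$. He guesses $l$ with probability of order $F(t)$ in state $L$, and much more rarely in state $H$. His guess $h$ thus adds about $F(t)$ to the log-likelihood ratio of the record. One unit of evidence obtained from such agents costs about $t/F(t)$ mistakes.

With public guesses, agents share the belief $p$ of the record. Evidence is bought at the price $p/F(p)$, and moving from $p$ to $p-dp$ requires $dp/p$ units. The total cost is $\int dp/F(p)$.

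A designer can keep agents less confident than the record, but cannot make them more confident on average. He can thus buy at the best price $t/F(t)$ among all $t\ge p$. This price is about $p/\operatorname{cav}F(p)$, and the total cost becomes $\int dp/\operatorname{cav}F(p)$.

The feedback of Theorem 3(i) implements this plan. Some agents see the whole record. Others see a recent guess, with just enough noise to put their belief near the cheapest level. The converse rests on Jensen's inequality. The upper bound in Theorem 1 comes from a martingale estimate of the time spent by the public belief at each level, which avoids following successive herds.

### 2.5 Applications

Call $F$ *tame* if $F(p)/p\asymp\varphi(p)$ near zero for some monotone function $\varphi$.

**Corollary 1** *Assume that $F$ and $\tilde F$ are tame. If $I_\infty(F)+I_\infty(\tilde F)<\infty$, learning is efficient under every feedback that reveals the previous guess. Otherwise it is inefficient under every feedback.*

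**Proof.** By Theorems 2 and 3, it suffices to show that $I_\infty(F)$ and $I_\infty(\operatorname{cav}F)$ are finite together. If $F(p)\le Cp$ for some $C$, then $\operatorname{cav}F(p)\le Cp$ and both are infinite. Otherwise $\varphi$ is nonincreasing and tends to infinity at zero. There is then $C$ such that $F(t)/t\le CF(p)/p$ for all small $p$ and all $t\in[p,1]$. Lemma 1 gives $\operatorname{cav}F\asymp F$. ■

Tail-regular distributions are tame. So are those with $F(p)\asymp p\ln^\gamma(1/p)$, $\gamma>0$, which are not tail-regular and lie at the boundary of efficiency. For symmetric signals of this kind, $\operatorname{cav}F\asymp F$. By Theorems 2(i) and 3(iii), *every* feedback that reveals the previous guess then yields, as $n\to\infty$,
$$\mathbf E[N_n]\asymp\begin{cases}(\ln n)^{1-\gamma}&\text{if }\gamma<1,\\ \ln\ln n&\text{if }\gamma=1,\\ 1&\text{if }\gamma>1,\end{cases}$$
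and no feedback achieves a smaller order.

Normal signals with a common variance satisfy $F(p)=O(p)$ (see the proof of Proposition 2 in RV). By Theorem 3(ii), no feedback makes learning efficient for them.

## 3 Further results

### 3.1 Between the two polar setups

The feedback of Theorem 3 hides the previous guess from some agents. One might still expect all setups *between* the polar ones to have the same efficiency properties. This is false.

**Theorem 4** *There is a symmetric $F$, with a positive continuous density on $(0,1)$ and with $cp\le F(p)\le p\ln^2(1/p)$ near zero for some $c>0$, such that:*

*(i) learning is inefficient in both polar setups;*

*(ii) learning is efficient in a network where each agent $n\ge2$ observes $a_{n-1}$ and at most two other guesses.*

This $F$ satisfies the standing assumptions of RV. Adding links to the line restores efficiency, and adding all remaining links destroys it again. The example also shows that, in the theorem of Brandl, Huang and Jain, tail regularity cannot be weakened to $F(p)=p^{\alpha+o(1)}$.

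We do not have a general criterion for the existence of an efficient feedback among those that reveal the previous guess. Nor do we know whether networks always suffice in Theorem 3(i).

### 3.2 Asymmetric signals

The equivalence of the polar setups holds ex ante for all signals. State by state, it can fail without symmetry.

**Proposition 1** *Assume that $F(p)\asymp p^\alpha$ and $\tilde F(p)\asymp p^\beta$ near zero, with $\alpha,\beta>0$. If only the previous guess is observed, learning is efficient in state $L$ if and only if $\alpha<1$ and $\alpha\beta<1$.*

With public guesses, the condition is $\alpha<1$ alone, by Theorem 1. For $\alpha=\frac12$ and $\beta=2$, learning in state $L$ is thus efficient in one setup and not in the other. This is why Theorem 2(i) involves both tails.

### 3.3 Transfers

Brandl, Huang and Jain also allow a subsidy $\sigma_n\in(-1,1)$ that depends on the message. Agent $n$ then guesses $h$ when his posterior belief in $H$ is at least $(1-\sigma_n)/2$. For tail-regular signals with $\alpha\ge1$, they prove that efficiency requires $\limsup|\sigma_n|=1$ almost surely. The conclusion extends as follows.

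**Proposition 2** *Assume $I_\infty(\operatorname{cav}F)=\infty$. If learning is efficient under some feedback and subsidies, then $\limsup_n|\sigma_n|=1$, $\mathbf P_H$-almost surely. The dual statement holds for $\tilde F$ and $\mathbf P_L$.*

When neither hypothesis holds, Theorem 3 gives efficiency with no subsidy at all.

## A The polar setups: Proofs of Theorems 1 and 2

### A.1 Lower bounds

**Lemma 2** *Let $x_1\ge\eta$ and $x_{k+1}\ge x_k\max\{\eta,\,1-2F(x_k/\delta)\}$ for all $k$. Then $\sum_{k\le n}x_k\ge\frac{\delta\eta}3I_n(F)$.*

**Proof.** Set $w(p):=\min\{n,1/F(p/(\delta\eta))\}$, where $F=1$ on $[1,\infty)$. Suppose $x_{k+1}<x_k$. Then $F(x_k/\delta)>0$. For $p\ge x_{k+1}\ge\eta x_k$ we have $w(p)\le1/F(x_k/\delta)$, so
$$\int_{x_{k+1}}^{x_k}w\le\frac{x_k-x_{k+1}}{F(x_k/\delta)}\le2x_k .$$
Let $\underline x:=\min_{k\le n}x_k$. The intervals above, for $k<n$, cover $(\underline x,x_1)$. Also $\int_0^{\underline x}w\le n\underline x\le\sum_{k\le n}x_k$. Therefore
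$$3\sum_{k\le n}x_k\ge\int_0^{x_1}w\ge\int_0^{\delta\eta}w=\delta\eta\,I_n(F).\qquad■$$

*Public guesses.* Let $u_k$ and $v_k$ be the probabilities of $\{a_1=\dots=a_k=h\}$ in states $L$ and $H$. We have $u_1\ge\eta$ and $v_1-u_1=1-2e_1=\delta$.

Assume $v_k-u_k\ge\delta$. After $k$ guesses $h$, the interim belief $u_k/(u_k+v_k)$ is at most $\min(\frac12,u_k/\delta)$. By (4), $v_k\lambda_H\le u_k\lambda_L$, so that $v_{k+1}-u_{k+1}\ge v_k-u_k\ge\delta$. By (4) again, $u_{k+1}=u_k(1-\lambda_L)$ satisfies the inequality of Lemma 2. By induction, the lemma applies to $(u_k)$.

Since $\mathbf E_L[\min(\tau-1,n)]=\sum_{k\le n}u_k$ and $\min(\tau-1,n)\le N_n$, the first two inequalities of Theorem 1 follow.

*Previous guess only.* Let $x_k:=\mathbf P_L(a_k=h)$ and $y_k:=\mathbf P_H(a_k=l)$. As $x_k+y_k=2e_k\le\kappa$, we have $1-y_k\ge x_k+\delta$. After $a_k=h$, the interim belief is $x_k/(x_k+1-y_k)\le\min(\frac12,x_k/\delta)$. Since $x_{k+1}\ge x_k(1-\lambda_L)$, Lemma 2 applies to $(x_k)$ by (4). Exchanging the states completes the proof of Theorem 2(ii).

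### A.2 The upper bound in Theorem 1

With public guesses, $(z_k)$ is a martingale under $\mathbf P$. Since $a_k$ is optimal, $z_{k+1}\le\frac12$ if $a_k=h$, and $z_{k+1}\ge\frac12$ if $a_k=l$. Given $\mathcal H_k$, the probability that agent $k$ is wrong is thus the conditional expectation of
$$\min(z_{k+1},1-z_{k+1})=z_{k+1}-2(z_{k+1}-\tfrac12)^+ .$$
Comparing with (2) gives $\mathbf E[(z_{k+1}-\frac12)^+\mid\mathcal H_k]=G(z_k)$.

Fix $t\le\frac12$. The process $\min(z_k,t)$ is a nonnegative supermartingale that starts at $t$. On $\{z_k\le t\}$, its expected decrease is $\mathbf E[(z_{k+1}-t)^+\mid\mathcal H_k]\ge G(z_k)$. Hence
$$\sum_{k\ge1}\mathbf E[G(z_k);\,z_k\le t]\le t .$$
For $z>t/2$ we have $G(z)\ge\frac z2F(z/2)\ge\frac z2F(t/4)$. It follows that
$$\sum_{k=2}^{n+1}\mathbf E\big[z_k;\,\tfrac t2<z_k\le t\big]\le\min\Big(nt,\frac{2t}{F(t/4)}\Big)\le16\int_{t/8}^{t/4}\min\Big(n,\frac1F\Big).$$
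Finally,
$$\mathbf P_L(a_k=h)=2\mathbf E[z_{k+1};\,a_k=h]\le2\mathbf E[z_{k+1};\,z_{k+1}\le\tfrac12].$$
Summing over $k\le n$ and over $t=2^{-j}$, $j\ge1$, gives $\mathbf E_L[N_n]\le32I_n(F)$. ■

### A.3 The upper bound in Theorem 2

Let $\Phi:=\min(F,\tilde F)$, and define $x_k,y_k$ as above. Suppose $x_k\ge e_k$, and let $t:=e_k/2\le\frac14$. Agent $k+1$ could copy $a_k$, except that he guesses $l$ when $a_k=h$ and $q_{k+1}\le t$. By (1), this improves on copying by
$$\tfrac12\big(x_kF_L(t)-(1-y_k)F_H(t)\big)\ge\big(x_k(1-t)-t\big)F(t)\ge\tfrac14e_kF(t).$$
If $x_k<e_k$, then $y_k\ge e_k$ and the dual rule applies. In both cases,
$$e_{k+1}\le e_k-\tfrac14e_k\,\Phi(e_k/2).\tag{5}$$

Let $w:=\min(n,1/\Phi)$. If $\Phi(e_k/2)\ge1/n$, then (5) gives $e_k\le8\int_{e_{k+1}/2}^{e_k/2}w$. Such agents contribute at most $8I_n(\Phi)$ in total. Otherwise $w=n$ on $(0,e_k/2]$, so $e_k\le2I_n(\Phi)/n$. Hence
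$$\mathbf E[N_n]\le10I_n(\Phi)\le10\big(I_n(F)+I_n(\tilde F)\big).\qquad■$$

## B Arbitrary feedback: Proofs of Theorem 3 and Proposition 2

Write $\hat F:=\operatorname{cav}F$. This function is nondecreasing, $\hat F(p)\ge p$, and $\hat F(p)/p$ is nonincreasing.

Let $\Lambda_k:=\ln\big(\mathbf P(\theta=H\mid\mathcal H_k)/\mathbf P(\theta=L\mid\mathcal H_k)\big)$, so that $\Lambda_1=0$. Given the record, the message is independent of the state. The increment $\xi_k:=\Lambda_{k+1}-\Lambda_k$ is therefore
$$\xi_k=\ln\frac{\lambda_H}{\lambda_L}\ \text{ if }a_k=l,\qquad\xi_k=\ln\frac{1-\lambda_H}{1-\lambda_L}\ \text{ if }a_k=h.$$
It is almost surely finite, because $F_H$ and $F_L$ are mutually absolutely continuous. Moreover,
$$\operatorname{err}(\mathcal H_k)=\tfrac12\mathbf E_H\big[\min\{1,\exp(-\Lambda_k)\}\big].\tag{6}$$

### B.1 Lower bounds

We prove the bounds that involve $F$. Those for $\tilde F$ follow by exchanging the states.

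Set $\zeta_k:=\min(z_k,1-z_k)$. By (3), and because $m_k$ is a garbling of $\mathcal H_k$,
$$e_k\ge\kappa\,\mathbf E[\zeta_k]\ge\kappa\operatorname{err}(\mathcal H_k).\tag{7}$$
This holds whatever decision rules the agents use. Let $S_k:=\sum_{i<k}\hat F(e_i)$.

**Lemma 3** *Assume that $\mathbf P_H(\Lambda_k\le M+AS_k)\ge\rho$ for all $k$, where $M\ge0$ and $A,\rho>0$. Then, for all $n$,*
$$\mathbf E[N_n]\ge\frac{\kappa\rho\exp(-M)}{2(A+1)}\,I_n(\hat F).$$

**Proof.** Let $r_k:=\frac{\kappa\rho}2\exp(-M-AS_k)$. This sequence decreases, and $e_k\ge r_k$ by (6) and (7). For $p\le r_k$ we thus have $p/\hat F(p)\le e_k/\hat F(e_k)$. Hence
$$\int_{r_{k+1}}^{r_k}\frac{dp}{\hat F(p)}\le\frac{e_k}{\hat F(e_k)}\ln\frac{r_k}{r_{k+1}}=Ae_k .$$
In addition, $nr_{n+1}\le\sum_{k\le n}e_k$. Adding up,
$$(A+1)\mathbf E[N_n]\ge\int_0^{r_1}\min\Big(n,\frac1{\hat F}\Big)\ge r_1I_n(\hat F),$$
where the last step uses that the integrand is nonincreasing. ■

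If $z_k\le\frac12$, then (4) shows that $\xi_k\le0$ after a guess $l$, and that $\xi_k\le-\ln(1-\lambda_L)\le2F(z_k)/\eta$ after a guess $h$. Using $\mathbf P_H\le2\mathbf P$, Jensen's inequality and (7), we obtain
$$\mathbf E_H\big[\xi_k^+;\,z_k\le\tfrac12\big]\le\frac4\eta\,\mathbf E[\hat F(\zeta_k)]\le\frac4\eta\,\hat F(\mathbf E[\zeta_k])\le\frac4{\eta\kappa}\,\hat F(e_k).\tag{8}$$
The remaining rounds are rare in state $H$:
$$\mathbf P_H(z_k>\tfrac12)=2\mathbf E\big[1-z_k;\,z_k>\tfrac12\big]\le\frac{2e_k}\kappa.\tag{9}$$

**Proof of (ii).** Assume $\sum e_k<\infty$. By (9) and the Borel–Cantelli lemma, $\mathbf P_H$-almost surely only finitely many rounds have $z_k>\frac12$. The sum of $\xi_k^+$ over these rounds is thus finite. Choose $M$ so that it exceeds $M$ with $\mathbf P_H$-probability at most $\frac14$.

Let $A:=16/(\eta\kappa)$. By (8) and Markov's inequality, the sum of $\xi_i^+$ over the other rounds $i<k$ exceeds $AS_k$ with probability at most $\frac14$. Lemma 3 applies with $\rho=\frac12$, and gives $I_\infty(\hat F)<\infty$. ■

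**Proof of (iii).** Let $K:=\mathbf E_H\big[\ln^+\frac q{1-q}\big]<\infty$. By (1), $\exp(\xi_k)=\mathbf E_L\big[\frac{q_k}{1-q_k}\mid m_k,a_k\big]$. Since $u\mapsto u\ln^+u$ is convex,
$$\mathbf E_H[\xi_k^+\mid m_k]=\mathbf E_L[\exp(\xi_k)\,\xi_k^+\mid m_k]\le K .$$
Combine this with (8), (9) and $e_k\le\hat F(e_k)$. We get $\mathbf E_H[\xi_k^+]\le A_0\hat F(e_k)$, with $A_0:=4/(\eta\kappa)+2K/\kappa$. By Markov's inequality, Lemma 3 applies with $M=0$, $A=2A_0$ and $\rho=\frac12$. ■

**Proof of Proposition 2.** Assume that $\sum e_k<\infty$ and that the conclusion fails. There are then $\varepsilon\in(0,1)$ and $\rho>0$ such that $\mathbf P_H(\limsup|\sigma_k|<1-\varepsilon)\ge3\rho$. Call round $k$ *ordinary* if $|\sigma_k|\le1-\varepsilon$ and $z_k\le\varepsilon/8$.

Agent $k$ uses a cutoff on $q_k$ whose odds are $\frac{z_k}{1-z_k}\cdot\frac{1-\sigma_k}{1+\sigma_k}$. In an ordinary round, this cutoff is at most $4z_k/\varepsilon\le\frac12$. The upper bounds in (4) hold with the cutoff in place of $z_k$, so
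$$\xi_k^+\le\frac2\eta F(4z_k/\varepsilon)\le\frac8{\varepsilon\eta}\hat F(\zeta_k).$$
As in (8), $\mathbf E_H[\xi_k^+;\,k\text{ ordinary}]\le A_1\hat F(e_k)$, with $A_1:=16/(\varepsilon\eta\kappa)$.

As in (9), $\mathbf P_H(z_k>\varepsilon/8)\le16e_k/(\varepsilon\kappa)$, which is summable. So, with $\mathbf P_H$-probability at least $3\rho$, all but finitely many rounds are ordinary. For $M$ large, the sum of $\xi_k^+$ over the other rounds is at most $M$ with probability at least $2\rho$. By Markov's inequality, Lemma 3 applies with $A=A_1/\rho$. Thus $I_\infty(\hat F)<\infty$, a contradiction. ■

### B.2 Proof of (i)

We track the Hellinger affinity $B_n:=\mathbf E_H[\exp(-\Lambda_n/2)]$. We have $B_1=1$, and
$$\begin{aligned}\mathbf E_H[\exp(-\xi_n/2)\mid\mathcal H_n,m_n]&=\sqrt{\lambda_H\lambda_L}+\sqrt{(1-\lambda_H)(1-\lambda_L)}\\&\le1-\tfrac12\big(\sqrt{\lambda_L}-\sqrt{\lambda_H}\big)^2 .\end{aligned}$$
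Call this conditional expectation the *factor* of agent $n$. Factors are at most one, so $(B_n)$ is nonincreasing. Call an agent *informed* if his message is the whole record. By (6), an informed agent $n$ has $e_n\le B_n/2$.

An agent with an empty message has $\lambda_L-\lambda_H=\delta$, so his factor is at most $1-\delta^2/8$. Fix $d_0$ such that $(1-\delta^2/8)^{d_0}\le\frac12$.

**The feedback.** Agents are divided into consecutive stages $k=1,2,\dots$. Let $p_k:=2^{1-k}$. We will show by induction that $B_n\le p_k$ at the start of stage $k$. The stage begins with
$$w_k:=\Big\lceil\frac1{\operatorname{cav}F(p_k)}+\frac1{\operatorname{cav}\tilde F(p_k)}\Big\rceil$$
informed agents. Let $a^*$ be the guess of the last of them. It is wrong with probability at most $p_k/2$, hence with probability at most $p_k$ in each state.

Two test groups follow. For the first, let $t\ge p_k$ be given by Lemma 1 at $p=p_k$.

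- If $t>\frac1{20}$, the group consists of $d_0$ agents with empty messages.
- If $t\le\frac1{20}$, it consists of $d:=\lceil8/F(t)\rceil$ agents who all receive the same message. This message is $a^*$ with probability $1-2t$, and the opposite guess otherwise.

The second group is defined in the same way from $\tilde F$, with an independent randomization.

**Each stage halves the bound on $B_n$.** Consider the first group, with $t\le\frac1{20}$. In each state, its message is wrong with a probability in $[2t,3t]$. After the message $h$, the interim belief $z$ thus satisfies
$$2t\le\frac z{1-z}\le\frac{3t}{1-3t}\le\frac14 .$$
In particular $z>t$. By (4), $\lambda_L\ge F(t)$ and $\lambda_H\le\lambda_L/4$. The factor of each member is then at most $1-F(t)/8$.

Condition on a record, at the start of the group, in which $a^*=h$. The $\mathbf P_H$-expectation of $\exp(-\frac12\sum\xi_n)$, where the sum is over the group, is at most
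$$2t+(1-F(t)/8)^d\le\tfrac1{10}+\exp(-1)<\tfrac12 .$$
If $t>\frac1{20}$, the bound $\frac12$ holds by the choice of $d_0$. When $a^*=l$, the same bound holds for the second group. All other factors are at most one. Hence $B_n\le p_k/2=p_{k+1}$ at the start of the next stage.

**Counting mistakes.** If $t\le\frac1{20}$, a member of the first group could follow his message, so he is wrong with probability at most $3t$. The group then makes at most $27t/F(t)$ mistakes in expectation. If $t>\frac1{20}$, it makes at most $d_0\le20d_0\,t/F(t)$.

The second group is treated likewise. By Lemma 1, stage $k$ contributes at most $C_1p_kw_k$ expected mistakes, where $C_1\ge1$ depends only on $\kappa$.

If $n\le w_k$, the agents of stage $k$ who are among the first $n$ are all informed, and contribute at most $np_k$. In all cases, stage $k$ contributes at most $C_1p_k\min(n,w_k)$ to $\mathbf E[N_n]$. Now $w_k$ is at most twice the number being rounded. Also, for every nondecreasing $\Phi$,
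$$p_k\min\Big(n,\frac1{\Phi(p_k)}\Big)\le2\int_{p_{k+1}}^{p_k}\min\Big(n,\frac1\Phi\Big).$$
Summing over $k$ gives $\mathbf E[N_n]\le4C_1J_n$.

**A network.** Assume that $F$ is continuous and symmetric. Ties have probability zero. By induction, play in any network is invariant under the exchange of the two states and the two guesses. In particular, agent $n$ is wrong with probability $e_n$ in each state.

We modify the construction as follows. Informed agents observe all earlier guesses. Each stage has a single test group, and an informed agent is inserted after each of its members. The threshold $\frac1{20}$ is replaced by $t_0:=\kappa^2/5$. If $t>t_0$, the group again consists of $d_0$ agents who observe nobody.

Suppose $t\le t_0$. Consecutive informed agents $i<j$ satisfy $j\le i+2$. The information of $j$ is a function of the information of $i$ and of $q_{i+1},\dots,q_j$, so (3) gives $e_j\ge\kappa^2e_i$. Agent 1 has error $\kappa/2\ge t$, and the last informed agent before the group has error at most $p_k/2<t$. Some earlier informed agent $i$ therefore satisfies
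$$t\le e_i\le t/\kappa^2\le\tfrac15 .$$
Let each of the $d=\lceil8/F(t)\rceil$ members observe $a_i$ only.

After $a_i=h$ the interim belief is $e_i$, so $\lambda_L=F_L(e_i)\ge F(t)$ and $\lambda_H\le\lambda_L/4$. Each member has a factor at most $1-F(t)/8$. By symmetry, the same is true after $a_i=l$. The group thus multiplies $B_n$ by at most $\exp(-1)<\frac12$.

Each member is wrong with probability at most $t/\kappa^2$, and each inserted agent with probability at most $t$. For either range of $t$, the group and the inserted agents make at most $C_2t/F(t)$ expected mistakes, where $C_2$ depends only on $\kappa$. The count above then applies. ■

## C An intermediate network: Proof of Theorem 4

**The distribution.** Let $b_k:=\exp(-4^k)$, so that $b_{k+1}=b_k^4$. Define
$$W(p):=\frac1{p\ln^2(1/p)}+\sum_{k\ge1}W_k(p),\qquad W_k(p):=\frac{b_k^3}{b_k^4+p^4}.$$
For small $p>0$, $W$ is continuously differentiable with a negative derivative, and $W(p)\to\infty$ as $p\to0$. Set $F:=1/W$ on a small interval $(0,p_0]$. Extend it to a symmetric cdf with a positive continuous density on $(0,1)$.

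We have $pW_k(p)\le\min\{p/b_k,(b_k/p)^3\}$, and the sum of these terms over $k$ is bounded in $p$. This gives the stated bounds on $F$. Since $\int_0^{b_k}W_k\ge\frac12$ for each $k$, we have $I_\infty(F)=\infty$. Part (i) follows from Theorems 1 and 2.

On $[b_k,k^3b_k]$ we have $W_k\ge1/(2k^{12}b_k)$. For large $k$, the other terms of $W$ add up to at most $16^{-k}/b_k+k/b_{k-1}+2b_k^8$ on this interval, which is negligible in comparison. So $F(p)\asymp p^4/b_k^3$ there. Since $\frac p2F(p/2)\le G(p)\le pF(p)$, we obtain, uniformly in large $k$,
$$G(p)\asymp p^5/b_k^3\quad\text{on }[2b_k,k^3b_k].\tag{10}$$

**Chains.** As in Appendix B.2, error probabilities in a network are the same in both states. Suppose that agent $n+1$ observes only $a_n$. By (2) and (3),
$$e_{n+1}=e_n-2G(e_n)\ge\kappa e_n.\tag{11}$$
Along an infinite chain of such agents, $e_n$ would decrease to zero. Since $2G(p)\ge pF(p/2)$, we also have
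$$e_n\le\int_{e_{n+1}}^{e_n}\frac{dp}{F(p/2)}.\tag{12}$$

Along a chain, the indicators of mistakes form a Markov chain with the same law in both states. Agent $n+1$ is wrong with probability $1-F_L(e_n)$ after a mistake, and with probability $F_H(e_n)$ otherwise. The difference is $1-2F(e_n)\ge0$. For $i<j$ in the same chain, the covariance of the two indicators is therefore
$$e_i(1-e_i)\prod_{n=i}^{j-1}\big(1-2F(e_n)\big)\ge0 .$$
By (11) and the convexity of $G$, we have $G(e_{n+1})\ge G(e_n)(1-2F(e_n))$. Hence
$$\mathbf P(i\text{ and }j\text{ are both wrong})\le e_i\Big(e_j+\frac{G(e_j)}{G(e_i)}\Big).\tag{13}$$

**The network.** Fix a large $k_0$. We define phases $k\ge k_0$. The first agent of phase $k$ will have an error probability above $k^3b_k$. For $k=k_0$, this is agent 1.

Each later agent of the phase observes only his predecessor. For $r=1,2,3$, let $i_r$ be the first agent of the phase whose error is at most $k^{4-r}b_k$. By (11),
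$$\kappa k^{4-r}b_k<e_{i_r}\le k^{4-r}b_k .$$
For $k\ge2/\kappa$, these three agents are distinct and their errors lie in the range of (10). The phase ends with agent $i_3$. Agent $i_3+1$ observes $a_{i_1},a_{i_2},a_{i_3}$, and opens phase $k+1$.

This agent could follow the majority of the three guesses. By (10) and (13), there are constants $C,D$ such that, for all large $k$,
$$e_{i_3+1}\le3k^3b_k\big(k^3b_k+Ck^{-5}\big)\le Db_k/k^2 .$$

On the other hand, by the Markov property and the sign of the covariances, the three guesses are all wrong with probability at least $e_{i_1}e_{i_2}e_{i_3}\ge b_k^3$. They are all correct with probability at least $\frac18$. The observation $(h,h,h)$ thus has probability at least $b_k^3$ in both states. By (3), for large $k$,
$$e_{i_3+1}\ge\kappa b_k^3/2>(k+1)^3b_{k+1},$$
so the construction can continue.

**Efficiency.** Phase $k_0$ is finite. By (12), the expected number of mistakes in a phase $k>k_0$ is at most
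$$kb_k+\int_{A_k}W(p/2)\,dp,\qquad A_k:=\Big[\kappa kb_k,\ \frac{Db_{k-1}}{(k-1)^2}\Big].$$
The terms $kb_k$ are summable. For $k_0$ large, the intervals $A_k$ are disjoint, and their union $A$ avoids each interval $(Db_j/j^2,\kappa jb_j)$ with $j\ge k_0$. For such $j$,
$$\int_AW_j(p/2)\,dp\le\frac D{j^2}+\int_{\kappa jb_j}^\infty\frac{16b_j^3}{p^4}\,dp=\frac D{j^2}+\frac{16}{3\kappa^3j^3},$$
which is summable in $j$. The finitely many other $W_j$ are bounded, and the first term of $W$ is integrable at zero. Hence $\mathbf E[N]<\infty$. ■

## D Asymmetric signals: Proof of Proposition 1

Let $x_n:=\mathbf P_L(a_n=h)$ and $y_n:=\mathbf P_H(a_n=l)$. They are positive by Appendix A.1, and tend to zero by (5).

By (1), $F_L(p)\asymp p^\alpha$. Also $F_H(p)\asymp p^{1+\alpha}$, because
$$2\varepsilon p\,\big(F(p)-F(\varepsilon p)\big)\le F_H(p)\le2pF(p)$$
and $\varepsilon$ can be taken to be a small constant. Left limits obey the same estimates, so ties do not matter. Dual estimates hold for the other tail.

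After $a_n=h$, the interim belief in $L$ lies in $[x_n/2,x_n/\delta]$. After $a_n=l$, the interim belief in $H$ lies in $[y_n/2,y_n/\delta]$. Since $1-x_n\ge\delta$, there are $c,C>0$ such that
$$x_n-Cx_n^{1+\alpha}+cy_n^{1+\beta}\le x_{n+1}\le x_n-cx_n^{1+\alpha}+Cy_n^{1+\beta}.\tag{14}$$

*Necessity.* If $\alpha\ge1$, learning is inefficient in state $L$ by Theorem 2(ii). Assume now $\alpha\beta\ge1$. As in Appendix A.1, $y_{n+1}\ge y_n\max(\tilde\eta,1-C'y_n^\beta)$ for some $C'$. So $y_{n+1}^{-\beta}-y_n^{-\beta}$ is bounded above, and $y_n$ is at least a positive multiple of $n^{-1/\beta}$. Since $1/\beta\le\alpha$, (14) gives $c'>0$ such that
$$x_{n+1}\ge x_n-Cx_n^{1+\alpha}+c'n^{-1-\alpha}.$$
From some rank $n_0$ on, $x_n$ lies in an interval $[0,\bar x]$ on which $x-Cx^{1+\alpha}$ increases. Choose $\varepsilon>0$ with $C\varepsilon^{1+\alpha}\le c'$ and $\varepsilon/n_0\le x_{n_0}$. By induction, $x_n\ge\varepsilon/n$ for all $n\ge n_0$. Hence $\sum x_n=\infty$.

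*Sufficiency.* Assume $\alpha<1$ and $\alpha\beta<1$. If $\beta<1$, Theorem 2(i) applies. Let $\beta\ge1$. By (5), $e_{n+1}^{-\beta}-e_n^{-\beta}$ is bounded below by a positive constant, so $y_n=O(n^{-1/\beta})$.

Set $\gamma:=(1+1/\beta)/(1+\alpha)$. Then $\gamma>1$ and $\gamma\alpha<1$. By (14), for some $C'$,
$$x_{n+1}\le x_n-cx_n^{1+\alpha}+C'n^{-\gamma(1+\alpha)} .$$
Lower $c$ so that $x-cx^{1+\alpha}$ increases on $[0,1]$. Choose $n_0$ so large that $K:=n_0^\gamma$ satisfies $cK^{1+\alpha}\ge C'+\gamma K$. Then $x_{n_0}\le1=Kn_0^{-\gamma}$. If $x_n\le Kn^{-\gamma}$ for some $n\ge n_0$, then
$$x_{n+1}\le Kn^{-\gamma}-\gamma Kn^{-\gamma(1+\alpha)}\le Kn^{-\gamma}-\gamma Kn^{-\gamma-1}\le K(n+1)^{-\gamma}.$$
Thus $x_n=O(n^{-\gamma})$, and $\sum x_n<\infty$. ■
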